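\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic,natbib}
\setcitestyle{authoryear,round}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\def\T{\ten T}\def\S{\ten S}\def\A{\ten A}\def\C{\ten C}\def\G{\ten G}
\def\X{\ten X}\def\W{\ten W}\def\F{\ten F}\def\E{\ten E}\def\Ht{\ten H}\def\Ot{\ten O}
\def\Dl{\bm\Delta}\def\bXi{\bm\Xi}\def\bPsi{\bm\Psi}
\def\U{\mathbf U}\def\V{\mathbf V}\def\Q{\mathbf Q}\def\P{\mathbf P}
\def\br{\mathbf r}\def\bk{\mathbf k}\def\be{\mathbf e}\def\one{\mathbf 1}
\def\M{\mathcal M}\def\MM{\mathbb M}\def\NN{\mathbb N}\def\SS{\mathbb S}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\lam{\underline\lambda}\def\eps{\varepsilon}
\def\Err{\mathsf{Err}}\def\Trim{\mathsf{Trim}}\def\HO{\mathsf H_{\br}}
\def\pen{\mathrm{pen}}\def\clip{\mathrm{clip}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newtheorem{theorem}{Theorem}[section]
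\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Minimax Generalized Low-rank plus Sparse Tensor Estimation\\ by Multiscale Gradient Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a low-rank tensor when the data are generated from its sum with an unknown tensor supported on an $\alpha$-fraction of each slice. We give a Riemannian gradient algorithm that prunes every slice at its own data-driven scale. For general entry-wise losses, it improves the convergence theorem of Cai, Li and Xia. The outlier term in the squared error becomes quadratic instead of linear in $\alpha$, the admissible $\alpha$ reaches the order of the identifiability threshold, and the condition number drops out. The quadratic rate is optimal under Huber contamination, but we show that it can be beaten in the present model. For $d\times\cdots\times d$ tensors of order $m$ with bounded rank and incoherence, the minimax squared error is $d+\alpha^2d^m$ for Bernoulli data. For Gaussian data, and for Poisson data of at least logarithmic intensity, it is the noise variance times $d+\alpha^2d^m/\log(e+\alpha^2d^{m-1})$. From a warm start, the algorithm converges linearly to these rates. Under uniform noise its squared error is $O(d\log d)$, even with a constant fraction of outliers.
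\end{abstract}

\section{Introduction}
Multi-way data are often described by a latent tensor $\T^*+\S^*$ of size $d_1\times\cdots\times d_m$. The part $\T^*$ has small Tucker ranks and carries the structure shared across the array. The part $\S^*$ records exceptional entries, which occupy at most an $\alpha$-fraction of each slice. The observations may be real, binary or counts. This paper asks how much accuracy in $\T^*$ must be lost because of $\S^*$.

\citet{clx} introduced a general framework for this problem, together with an algorithm that combines Riemannian gradient descent and gradient pruning. Their main result, Theorem 4.1, gives linear convergence to a squared error of order
\begin{equation}\label{eq:old}
\Err_{2\br}^2+\alpha d^*\,\Err_\infty^2,\qquad d^*=d_1\cdots d_m,
\end{equation}
when the curvature of the loss is of constant order. Here $\Err_{2\br}$ and $\Err_\infty$ measure the gradient at the truth along low-rank directions and entry-wise, respectively. The theorem requires $\alpha\lesssim(\mu_1\kappa_0)^{-4m}\bar r^{-m}$ and an initial error $O(\lam\kappa_0^{-2m}\bar r^{-1/2})$. The parameters $\mu_1,\kappa_0,\bar r,\lam$ are the spikiness, condition number, largest rank and signal strength of $\T^*$.

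Sharper results have since been obtained for additive observations. \citet{dong} treat noiseless third-order tensors with a fraction $O((\mu^2\kappa r_1r_2r_3)^{-1})$ of outliers per fiber, where $\mu$ is the incoherence and $\kappa$ a condition number. \citet{shen} use the quantile loss to get a squared error quadratic in $\alpha$, allowing heavy tails, and show that this dependence is optimal under Huber's contamination model. For matrices, smaller errors are known when the outliers have random signs or a symmetric law \citep{chen,dorsi}. We make no such assumption.

The model of \citet{clx} is not Huber's, because $\S^*$ shifts the parameter of an observation and leaves its noise in place. In mean estimation this is called mean-shift contamination. Building on the Fourier approach of \citet{caijin}, \citet{kotekal} showed that a scalar Gaussian mean can be estimated from $n$ such observations with optimal squared error $n^{-1}+\alpha^2/\log(e+\alpha^2n)$ for $\alpha\le1/4$. \citet{carpentier} treat one-sided shifts. Multivariate means and other noise laws are studied by \citet{dikp}, \citet{dikl} and \citet{kalavasis}. We take from this literature the idea of dividing by the characteristic function of the noise. These works observe the same mean many times, whereas here every entry has its own mean and is observed once.

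The main obstacle is that a score which limits the influence of an outlier to size $a$ is accurate only where the current error is below $a$. A warm start in Frobenius norm gives no such entry-wise guarantee. We therefore keep scores at all dyadic scales, and let each slice choose one by a comparison rule in the spirit of \citet{lepski}. The resulting iteration contracts in Frobenius norm, with no sample splitting and no leave-one-out argument.

\subsection{Our Contributions}
Our first result holds in the deterministic setting of \citet{clx}. Corollary~\ref{cor:loss} replaces $\alpha d^*$ in \eqref{eq:old} by a quantity $\Gamma\le\alpha^2\mu^{m-2}\bar r^{m-1}d^*$. It requires only $\alpha\lesssim(\mu\bar r)^{-(m-1)}$ and an initial error $c\lam$. Since $\mu\le\mu_1^2\kappa_0^2$, both conditions are weaker than before. The first is of optimal order.

Our second result goes below the quadratic rate. The general Theorem~\ref{thm:main} accepts scores adapted to the law of the data, and we construct them for additive noise and for Poisson counts. The per-entry error then tends to zero at a constant fraction of outliers, which may have arbitrary signs and sizes. Theorem~\ref{thm:lower} shows that the Gaussian and Poisson rates are optimal, and that no such gain is possible for Bernoulli data. Table~\ref{tab} summarizes the rates. All results include matrices ($m=2$).

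\begin{table}[h]\centering\small
\begin{tabular}{c||c|c|c}\hline
Methods&Gaussian, $\sigma=1$&Bernoulli&Poisson, intensity $I$\\\hline\hline
\citet{clx}&$d+\alpha d^m\log d$&$d+\alpha d^m$&$d/I+\alpha d^m$\\\hline
Huber rate \citep{shen}&$d+\alpha^2d^m$&N/A&N/A\\\hline
{\bf This paper}&$d+\alpha^2d^m/\ell$&$d+\alpha^2d^m$&$(d+\alpha^2d^m/\ell)/I$\\\hline
\end{tabular}
\caption{Squared Frobenius error for $\T^*$ when $d_j=d$ and the ranks and incoherence are bounded, with $\ell\asymp\log(e+\alpha^2d^{m-1})$. The last row is both an upper and a lower bound. The Poisson lower bound assumes $I\ge\ell$.}\label{tab}
\end{table}

Like the theorem they improve, our convergence results are local. The gains beyond the quadratic rate use the law of the noise, including its variance or intensity, and an upper bound on $\alpha$.

\subsection{Notations and Preliminaries of Tensor}
The unfolding $\M_j(\T)$ has size $d_j\times d_j^-$, where $d_j^-=d^*/d_j$. Its rows are the mode-$j$ slices of $\T$. The mode-$j$ product is $\times_j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\infty$ the largest absolute entry. For $\br=(r_1,\dots,r_m)$, put
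\[
\MM_{\br}=\{\T:\operatorname{rank}\M_j(\T)\le r_j\text{ for all }j\},\qquad
\|\E\|_{\br}=\sup\{\langle\E,\X\rangle:\X\in\MM_{\br},\ \fro\X\le1\}.
\]
A tensor of ranks exactly $\br$ can be written as $\C\times_1\U_1\cdots\times_m\U_m$ with $\U_j^\top\U_j=\mathbf I_{r_j}$. It is $\mu$-incoherent if $\|\be_i^\top\U_j\|^2\le\mu r_j/d_j$ for all $i,j$. The higher order SVD $\HO(\W)$ projects each mode $j$ of $\W$ onto the top $r_j$ left singular vectors of $\M_j(\W)$.

We write $\clip(x,a)$ for the point of $[-a,a]$ nearest to $x$. A variable $Z$ is $b$-sub-Gaussian if $\EE e^{tZ}\le e^{b^2t^2/2}$ for all $t$. Constants $c,C>0$ may change between lines and depend only on $m\ge2$, unless stated otherwise.

\section{General Low-rank plus Sparse Tensor Model}
Let $\SS_\alpha$ be the set of tensors with at most $\alpha d_j^-$ non-zero entries in every mode-$j$ slice, for every $j$.

\begin{assumption}\label{as:model}
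The tensor $\T^*$ has ranks exactly $\br$ and is $\mu$-incoherent. The tensor $\S^*$ belongs to $\SS_\alpha$ and has support $\Omega^*$. Both are non-random.
\end{assumption}

This assumption is in force throughout. Let $\lam$ and $\bar\lambda$ be the smallest and largest non-zero singular values among the unfoldings of $\T^*$, and let $\kappa_0=\bar\lambda/\lam$. \citet{clx} assume $\sqrt{d^*}\|\T^*\|_\infty\le\mu_1\fro{\T^*}$, and show that this implies incoherence with $\mu=\mu_1^2\kappa_0^2$. Put $r^*=\prod_jr_j$, $\bar r=\max_jr_j$, $r^-=\max_jr^*/r_j$ and
\[
n=\min_jd_j^-,\qquad \nu=(9\mu)^{m-1}r^-,\qquad D=r^*+\sum_jd_jr_j,\qquad \Gamma=\alpha^2\mu^{m-2}r^-d^*.
\]
Thus $D$ is the order of the number of parameters in $\T^*$, and $\Gamma$ will measure the effect of the outliers. Note that $\Gamma\le(\alpha\nu)\,\alpha d^*$. The iterates will stay in
\[
\NN(R)=\{\T\text{ of ranks exactly }\br:\ \fro{\T-\T^*}\le R,\ \T\text{ is }9\mu\text{-incoherent}\}.
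\]
In the three examples below, the observed tensor $\A$ has independent entries, and $\theta^*_\omega=[\T^*+\S^*]_\omega$.

\begin{exmp}[Additive noise]\label{ex:add}
$[\A]_\omega=\theta^*_\omega+Z_\omega$, where the $Z_\omega$ are i.i.d.\ and $\sigma$-sub-Gaussian, with characteristic function $\varphi$.
\end{exmp}
\begin{exmp}[Binary data]\label{ex:ber}
$[\A]_\omega\sim{\rm Bernoulli}(p(\theta^*_\omega))$, where $p(x)=(1+e^{-x})^{-1}$.
\end{exmp}
\begin{exmp}[Count data]\label{ex:poi}
$[\A]_\omega\sim{\rm Poisson}(Ie^{\theta^*_\omega})$, with a known intensity $I\ge1$.
\end{exmp}

\section{Estimating by Non-convex Optimization}
\subsection{Riemannian Gradient Descent}
Let $\T=\C\times_1\U_1\cdots\times_m\U_m$ be the current estimate. Put $\P_j=\U_j\U_j^\top$, $\P_j^\perp=\mathbf I-\P_j$ and $\Q_j=\bigotimes_{k\ne j}\U_k$, ordered to match $\M_j$. Let $\V_j$ hold the $r_j$ right singular vectors of $\M_j(\T)$, so that its range lies in that of $\Q_j$. The projection onto the tangent space at $\T$ is $\Pi=\sum_{j=0}^m\Pi_j$, where the mutually orthogonal projections $\Pi_j$ are given by \citep{kressner}
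\[
\Pi_0\G=\G\times_1\P_1\cdots\times_m\P_m,\qquad \M_j(\Pi_j\G)=\P_j^\perp\M_j(\G)\V_j\V_j^\top .
\]
The range of each $\Pi_j$ is contained in $\MM_{\br}$. If $\T\in\NN(R)$, every row of $\Q_j$ has norm at most $(\nu/d_j^-)^{1/2}$.

After a step in the tangent space, we apply $\HO$ and then restore incoherence. For $\W$ of ranks $\br$, define $\Trim(\W)$ by the following operation for $j=1,\dots,m$ in turn. Compute the thin SVD $\M_j(\W)=\U\bm\Sigma\V^\top$, and replace every row of $\M_j(\W)$ by its Euclidean projection onto the ellipsoid
\begin{equation}\label{eq:ell}
\{\mathbf u^\top\bm\Sigma\V^\top:\|\mathbf u\|\le2(\mu r_j/d_j)^{1/2}\}.
\end{equation}
Each projection amounts to finding one Lagrange multiplier. This operation is a variant of the scaled projection of \citet{tong}.

\subsection{Multiscale Gradient Pruning}
Fix $a_0>0$ and put $a_k=2^ka_0$. For every $k\ge0$ and every entry $\omega$, we are given a \emph{score} $\psi_{k,\omega}:\RR\to\RR$, computed from the data. It should act like the derivative of a loss on a clean entry, and have influence at most $a_k$ on a corrupted one. A clipped derivative is the simplest example. Let $\bPsi_k(\T)$ be the tensor with entries $\psi_{k,\omega}([\T]_\omega)$.

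Given $\eps\in(0,1)$ and a top level $K\ge1$, define
\[
\mathbf g_{j,i,k}=\be_i^\top\M_j(\bPsi_k(\T))\Q_j,\qquad \tau_{j,k}=8\eps^2a_k(d_j^-/\nu)^{1/2}.
\]
The $i$-th slice in mode $j$ descends from level $K$ until two consecutive levels disagree:
\begin{equation}\label{eq:rule}
\hat k_{j,i}=\max\Big(\{0\}\cup\{1\le k\le K:\|\mathbf g_{j,i,k}-\mathbf g_{j,i,k-1}\|>\tau_{j,k}\}\Big).
\end{equation}
The pruned gradient $\G_j(\T)$ takes its $i$-th mode-$j$ slice from $\bPsi_{\hat k_{j,i}}(\T)$, for each $i$.

\textit{Final algorithm}. Algorithm~\ref{alg} combines these steps. Each iteration uses $m(K+1)$ tensor contractions, and $K$ is logarithmic in $\fro{\T_{\rm init}}/a_0$. We work in exact arithmetic.

\begin{algorithm}
\caption{Riemannian Gradient Descent with Multiscale Pruning}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\T_{\rm init}\in\MM_{\br}$, the scores, and $a_0,\eps,\mu$
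\STATE Let $K\ge1$ be the least integer with $a_K\ge\eps^{-1}(\nu/n)^{1/2}\fro{\T_{\rm init}}$
\STATE $\widehat\T_0=\Trim(\T_{\rm init})$
\FOR{$l=0,1,2,\dots$}
\STATE At $\widehat\T_l$, compute $\G_1,\dots,\G_m$ by \eqref{eq:rule}, and set $\X_l=\Pi_0\G_1+\sum_{j=1}^m\Pi_j\G_j$
\STATE $\widehat\T_{l+1}=\Trim(\HO(\widehat\T_l-\X_l))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{General Convergence and Statistical Guarantees}
Split each score as $\psi_{k,\omega}=h_{k,\omega}+\xi_{k,\omega}$, a systematic part and a noise part. The split is used only in the analysis.

\begin{assumption}[Systematic part]\label{as:bias}
There are $\delta\in(0,1]$ and functions $f_\omega$ such that, for all $k\ge0$ and $\T\in\NN(R)$, with $\theta=[\T]_\omega$ and $x=[\T-\T^*]_\omega$,
\begin{align*}
&|f_\omega(\theta)-x|\le(1-\delta)|x|,\qquad |h_{k,\omega}(\theta)-f_\omega(\theta)|\le x^2/a_k&&\text{if }\omega\notin\Omega^*,\\
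&|h_{k,\omega}(\theta)|\le a_k&&\text{if }\omega\in\Omega^*.
\end{align*}
\end{assumption}

The functions $h_{k,\omega}$ need not be monotone. Let $\bXi_k(\T)$ have entries $\xi_{k,\omega}([\T]_\omega)$. For a vector of levels $\bk=(k_i)_{i\le d_j}$, let $\bXi^{j,\bk}(\T)$ take its $i$-th mode-$j$ slice from $\bXi_{k_i}(\T)$. Define $\pen_j(\bk)$ and the vector $\mathbf z_j(\T)=(z_{j,i}(\T))_i$ by
\[
\pen_j(\bk)=\Big(\sum_{i:k_i\ge1}\tau_{j,k_i}^2\Big)^{1/2},\quad
z_{j,i}(\T)=\max_{0\le k'<k\le K}\Big(\big\|\be_i^\top\M_j\big(\bXi_k(\T)-\bXi_{k'}(\T)\big)\Q_j\big\|-\frac{\tau_{j,k}}4\Big)_+.
\]

\begin{assumption}[Noise part]\label{as:noise}
There is a number $\Err\ge0$ such that, for all $\T\in\NN(R)$, all $j$ and all $\bk\in\{0,\dots,K\}^{d_j}$,
\[
\max\big\{\|\bXi^{j,\bk}(\T)\|_{\br}-\pen_j(\bk),\ \|\mathbf z_j(\T)\|\big\}\le\Err+\eps\fro{\T-\T^*}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
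There are $c_0,c_1,C>0$, depending only on $m$, with the following property. Suppose that Assumptions~\ref{as:model}--\ref{as:noise} hold with $\eps=c_0\delta$, and that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Initialization: $\fro{\T_{\rm init}-\T^*}\le R\le c_1\delta\lam$;
\item Signal-to-noise ratio: $\Err+a_0\sqrt\Gamma\le c_1\delta R$;
\item Sparsity condition: $\alpha\nu\le\eps^2$.
\end{enumerate}
Then the iterates of Algorithm~\ref{alg} lie in $\NN(R)$ and satisfy, for all $l\ge0$,
\[
\fro{\widehat\T_l-\T^*}\le(1-\delta/2)^l\fro{\T_{\rm init}-\T^*}+C\delta^{-1}\big(\Err+a_0\sqrt\Gamma\big).
\]
\end{theorem}

We first specialize to an entry-wise loss $\mathfrak L(\T)=\sum_\omega\mathfrak l_\omega([\T]_\omega)$. Put $\Err_{2\br}=\|\nabla\mathfrak L(\T^*+\S^*)\|_{2\br}$, and let $\Err_\infty>0$ be any upper bound on $\|\nabla\mathfrak L(\T^*+\S^*)\|_\infty$.

\begin{corollary}\label{cor:loss}
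Suppose that, for all $\T\in\NN(R)$ and $\omega\notin\Omega^*$ with $[\T]_\omega\ne[\T^*]_\omega$,
\[
0<b_l\le\frac{\mathfrak l_\omega'([\T]_\omega)-\mathfrak l_\omega'([\T^*]_\omega)}{[\T-\T^*]_\omega}\le b_u.
\]
Take $\delta=b_l/b_u$, $\eps=c_0\delta$, $a_0=4\Err_\infty/b_u$ and $\psi_{k,\omega}=\clip(\mathfrak l'_\omega/b_u,a_k/2)$. Assume (a), (c) and $\Err_{2\br}+4\sqrt\Gamma\,\Err_\infty\le c_1b_lR$. Then
\[
\fro{\widehat\T_l-\T^*}\le\Big(1-\frac{b_l}{2b_u}\Big)^l\fro{\T_{\rm init}-\T^*}+\frac C{b_l}\big(\Err_{2\br}+\sqrt\Gamma\,\Err_\infty\big).
\]
\end{corollary}

\textit{Remarks on the conditions}. Up to constants depending on $m$, the hypotheses of \citet[Theorem 4.1]{clx} imply those of Corollary~\ref{cor:loss}, with $\mu=\mu_1^2\kappa_0^2$ and $R=c\lam\min\{\delta,\kappa_0^{-m}\}$. Indeed, their hypotheses give $b_l^{-1}\le3\delta^{-2}$, $\alpha\le c\delta^4(\mu_1\kappa_0)^{-4m}\bar r^{-m}$ and
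\[
\fro{\T_{\rm init}-\T^*}+\Err_{2\br}+b_l^{-1}\sqrt{\alpha d^*}\,\Err_\infty\le c\lam\min\{\delta^4,\kappa_0^{-2m}\}\le c\lam\delta^2\min\{\delta,\kappa_0^{-m}\}.
\]
They assume the curvature bounds on a sup-norm ball of radius at least $C\mu_1^{2m}(\bar r/\min_jd_j)^{(m-1)/2}\lam$. By Lemma~\ref{lem:geo}(c), this ball contains $\T+\S^*$ for every $\T\in\NN(R)$. The tuning differs: their algorithm takes a sparsity level as input, while the corollary takes the bound $\Err_\infty$.

\textit{The sparse component}. One thresholding step estimates $\S^*$. Suppose that we have values $y_\omega$ with $|y_\omega-\theta^*_\omega|\le u$. In Example~\ref{ex:add} these are the observations. Under the hypotheses of \citet{clx}, the entry-wise minimizers used in their pruning step qualify with $u=2\Err_\infty/b_l$. Set $[\widehat\S]_\omega=y_\omega-[\widehat\T_l]_\omega$ if this exceeds $2u$ in absolute value, and $0$ otherwise. Writing $x=[\widehat\T_l-\T^*]_\omega$, the error at $\omega$ is at most $|x|+3u$ on $\Omega^*$ and at most $2|x|$ elsewhere. Hence
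\[
\fro{\widehat\S-\S^*}\le2\fro{\widehat\T_l-\T^*}+3u|\Omega^*|^{1/2}.
\]
The term proportional to the number of outliers in \eqref{eq:old} therefore remains only in the error for $\S^*$.

Clipping cannot take $a_0$ below the size of the noise in Corollary~\ref{cor:loss}. The next lemma verifies Assumption~\ref{as:noise} for random scores, for which $a_0$ can be much smaller.

\begin{lemma}\label{lem:random}
Let $J$ be an interval containing all entries of all tensors in $\NN(R)$. Suppose that the scores are independent across $\omega$, and that each is $L$-Lipschitz on $J$, where $L\ge1$. Let $h_{k,\omega}=\EE\psi_{k,\omega}$, and suppose that $\xi_{k,\omega}(\theta)$ is $b$-sub-Gaussian for all $k,\omega$ and $\theta\in J$. If
\begin{equation}\label{eq:a0}
a_0^2n\ge C\eps^{-4}b^2\nu r^-,
\end{equation}
then, with probability at least $1-e^{-D}$, Assumption~\ref{as:noise} holds for every $K$ with $\Err=Cb\sqrt{D\log(eL/\eps)}$.
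\end{lemma}

This event is uniform over $\NN(R)$, so $\T_{\rm init}$ may depend on the data.

\section{Applications}
Put $N=\Gamma/D$. We say that Algorithm~\ref{alg} \emph{attains} $\rho^2$ if the following holds for suitable scores and constants $c,C$. Whenever $\alpha\nu\le c$ and $C\rho\le R\le c\lam$, there is an event of probability at least $1-e^{-D}$ on which every $\T_{\rm init}\in\MM_{\br}$ within distance $R$ of $\T^*$ gives
\[
\fro{\widehat\T_l-\T^*}\le(1-c)^lR+C\rho\qquad\text{for all }l\ge0.
\]
No result in this section restricts the magnitude of $\S^*$.

\subsection{Tensor Robust PCA with Additive Noise}
For frequencies $t_k\in[1/a_k,2/a_k]$ with $\varphi(t_k)\neq0$, consider the scores
\begin{equation}\label{eq:fourier}
\psi_{k,\omega}(\theta)=\frac1{t_k}\operatorname{Im}\frac{\exp\{{\rm i}t_k(\theta-[\A]_\omega)\}}{\varphi(-t_k)},
\qquad\text{for which}\qquad
\EE\psi_{k,\omega}(\theta)=\frac{\sin(t_k(\theta-\theta^*_\omega))}{t_k}.
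\end{equation}
A high frequency makes the mean small on every outlier, at the price of a larger variance.

\begin{theorem}\label{thm:add}
Consider Example~\ref{ex:add} with known $\varphi$, and assume $\nu r^-\le cn^{4/5}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the noise is ${\rm N}(0,\sigma^2)$, then Algorithm~\ref{alg} attains
\[
\rho^2=\sigma^2\Big(D+\frac{\Gamma}{\log(e+\Gamma/D)}\Big).
\]
\item Suppose that $\max_{t\le t'\le2t}|\varphi(t')|\ge c_\varphi\min\{1,(\sigma t)^{-s}\}$ for all $t>0$, where $s\ge1$. If also $\alpha\nu\sqrt{r^-}\le c$, then Algorithm~\ref{alg} attains
\[
\rho^2=\sigma^2D(1+N)^{1-1/s}\log(e+N),
\]
with constants that also depend on $c_\varphi>0$.
\end{enumerate}
\end{theorem}

When $d_j=d$ and $r_j=r$, the dimension condition reads $\mu r^2\lesssim d^{4/5}$. The uniform law on $[-\sigma,\sigma]$ has $\varphi(t)=\sin(\sigma t)/(\sigma t)$ and satisfies (ii) with $s=1$. For bounded $\mu r$ and a small constant $\alpha$, the squared error is then $O(\sigma^2d\log d)$, whereas \eqref{eq:old} and the Huber rate are both of order $\sigma^2d^m$. If the noise law is unknown, Corollary~\ref{cor:loss} with the square loss still gives $\sigma^2(D+\Gamma\log d^*)$.

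\textit{Initialization}. The warm starts of \citet{clx} can be used under the conditions stated there. The following standard spectral bound also covers a constant $\alpha$.

\begin{lemma}\label{lem:init}
In Example~\ref{ex:add}, let $0<\alpha<1$ and $B\ge\|\T^*\|_\infty+\sigma\sqrt{\log(e/\alpha)}$. With probability at least $1-2m\exp(-\max_jd_j)$,
\[
\fro{\HO(\clip(\A,B))-\T^*}\le C\sqrt{\bar r}\Big(B\sqrt{\alpha d^*}+\sigma\max_j(d_j+d_j^-)^{1/2}\Big).
\]
\end{lemma}

For example, let $d_j=d\to\infty$, let $\bar r,\mu_1,\kappa_0$ be bounded, and let $\|\T^*\|_\infty\gtrsim\sigma$. For a sufficiently small constant $\alpha$, Lemma~\ref{lem:init} and Theorem~\ref{thm:add}(i) give a polynomial-time estimator with $\fro{\widehat\T-\T^*}^2/d^*=O(\sigma^2/\log d)$ with high probability.

\subsection{Bernoulli Tensor Robust PCA}
For the two non-linear models we need the low-rank part to be bounded.

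\begin{assumption}\label{as:zeta}
$2\bar\lambda(9\mu)^{m/2}(r^*/d^*)^{1/2}\le\zeta$ for a known constant $\zeta>0$.
\end{assumption}

\citet{clx} impose a condition of the same form, and in addition $\|\S^*\|_\infty\le\zeta/2$. Since $|[\T]_\omega|\le\|\M_1(\T)\|\prod_j\|\be_{\omega_j}^\top\U_j\|$, Assumption~\ref{as:zeta} places all entries of tensors in $\NN(R)$ in $[-\zeta,\zeta]$ when $R\le\lam$. Constants in the next two theorems may depend on $\zeta$.

\begin{theorem}\label{thm:ber}
In Example~\ref{ex:ber}, under Assumption~\ref{as:zeta}, Algorithm~\ref{alg} attains $\rho^2=D+\Gamma$.
\end{theorem}

\subsection{Poisson Tensor Robust PCA}
The Poisson family is not a location family, but it can be converted exactly into a folded Gaussian one. Given $\A$, draw independently, once,
\[
W_\omega=\big(\chi^2_{2[\A]_\omega+1}/(2I)\big)^{1/2}.
\]
A ${\rm Poisson}(\Lambda)$ mixture of the laws $\chi^2_{2k+1}$ is the non-central $\chi^2_1$ law with non-centrality $2\Lambda$. Hence $W_\omega$ has the law of $|e^{\theta^*_\omega/2}+Z/\sqrt{2I}|$, where $Z\sim{\rm N}(0,1)$. With $y=e^{\theta/2}$, $w_k=\max\{1/a_k,e^{-\zeta/2}\}$ and a small constant $\beta>0$, we use
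\begin{equation}\label{eq:poi}
\psi_{k,\omega}(\theta)=\beta\,\frac{\int_0^{w_k}\{e^{t^2/(4I)}\cos(tW_\omega)-\cos(ty)\}\sin(ty)\,dt}{(y/2)\int_0^{w_k}t\sin^2(ty)\,dt}.
\end{equation}

\begin{theorem}\label{thm:poi}
In Example~\ref{ex:poi}, under Assumption~\ref{as:zeta} and $\nu r^-\le cn^{4/5}$, Algorithm~\ref{alg} attains
\[
\rho^2=\frac1I\Big(D+\frac\Gamma{\log(e+\Gamma/D)}\Big).
\]
\end{theorem}

\textit{Comparison with existing literature}. The Poisson bound of \citet{clx} is of order $D/I+\alpha d^*$, for $I\gtrsim\log d^*$ and bounded $\S^*$. Its second term does not decrease with $I$. Theorem~\ref{thm:poi} reduces that term by a factor of at least $I\log(e+N)/(\alpha\nu)$, and holds for every $I\ge1$.

\section{Minimax Lower Bounds}
We show that these rates cannot be improved, even when a warm start is given. Let $d_j=d$, $r_j=r$, $\mu\ge3$ and $\mu r\le d$. Choose disjoint sets $A_1,\dots,A_r\subset[d]$ of size $s=\lceil2d/(\mu r)\rceil\le3d/(\mu r)$, and put
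\[
\T^\circ=\theta_0\sum_{h=1}^r\one_{A_h}^{\otimes m},\qquad \theta_0>0.
\]
All non-zero singular values of its unfoldings equal $\lambda^\circ=\theta_0s^{m/2}$. For $0<R\le\lambda^\circ/10$, let $\Theta(R)$ consist of the pairs $(\T^*,\S^*)$ that satisfy Assumption~\ref{as:model} and $\fro{\T^*-\T^\circ}\le R$.

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $\alpha\le(\mu r)^{1-m}$ and $\ell=\log(e+\mu\Gamma/d)$. Define
\[
\rho_*^2=\begin{cases}\sigma^2(D+\Gamma/\ell)&\text{for Gaussian noise},\\
D+\Gamma&\text{for Bernoulli data with }\theta_0\le1,\\
I^{-1}(D+\Gamma/\ell)&\text{for Poisson data with }\theta_0\le1\text{ and }I\ge\ell.\end{cases}
\]
Then
\[
\inf_{\widehat\T}\sup_{\Theta(R)}\PP\Big(\fro{\widehat\T-\T^*}^2\ge c\min\{R^2,\rho_*^2\}\Big)\ge\frac1{10}.
\]
\end{theorem}

The upper bounds apply on $\Theta(R)$ with $\T_{\rm init}=\T^\circ$, under their stated conditions and $C\rho\le R\le c\lambda^\circ$. Assumption~\ref{as:zeta} holds there with $\zeta=C$ when $\theta_0\le1$. The Bernoulli rate is therefore sharp in $d,r,\mu$ and $\alpha$. For the other two models, note that
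\[
0\le\ell-\log(e+N)\le\log\big((m+1)\mu r^{m-1}\big).
\]
So the bounds match for every admissible $\alpha$ when $\mu r$ is bounded. For general $\mu$ and $r$, they match when $N=O(1)$ or $N\ge(\mu r)^c$, and otherwise differ by at most a factor $C\log(\mu r)$.

The sparsity condition is also of optimal order. If $\alpha\ge(3/(\mu r))^{m-1}$, then $\one_{A_1}^{\otimes m}\in\SS_\alpha$. A small multiple of this tensor can then be moved between $\T^\circ$ and the sparse part without changing the law of the data.

\begin{thebibliography}{99}\small
\bibitem[Cai and Jin(2010)]{caijin} T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics}, 38, 2010.
\bibitem[Cai et~al.(2020)]{cmwx} J.-F. Cai, L.~Miao, Y.~Wang and Y.~Xian. Provable near-optimal low-multilinear-rank tensor recovery. arXiv:2007.08904, 2020.
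\bibitem[Cai, Li and Xia(2021)]{clx} J.-F. Cai, J.~Li and D.~Xia. Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. arXiv:2103.08895, 2021.
\bibitem[Carpentier et~al.(2018)]{carpentier} A.~Carpentier, S.~Delattre, E.~Roquain and N.~Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330, 2018.
\bibitem[Chen et~al.(2020)]{chen} Y.~Chen, J.~Fan, C.~Ma and Y.~Yan. Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data. arXiv:2001.05484, 2020.
\bibitem[Diakonikolas et~al.(2025)]{dikp} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane and T.~Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
\bibitem[Diakonikolas et~al.(2026)]{dikl} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane and S.~Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
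\bibitem[Dong et~al.(2022)]{dong} H.~Dong, T.~Tong, C.~Ma and Y.~Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. arXiv:2206.09109, 2022.
\bibitem[d'Orsi et~al.(2021)]{dorsi} T.~d'Orsi, C.-H. Liu, R.~Nasser, G.~Novikov, D.~Steurer and S.~Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. \emph{NeurIPS}, 2021.
\bibitem[Kalavasis et~al.(2026)]{kalavasis} A.~Kalavasis, P.~K. Kothari, S.~Li and M.~Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.
\bibitem[Kotekal and Gao(2024)]{kotekal} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
\bibitem[Kressner et~al.(2014)]{kressner} D.~Kressner, M.~Steinlechner and B.~Vandereycken. Low-rank tensor completion by Riemannian optimization. \emph{BIT Numerical Mathematics}, 54, 2014.
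\bibitem[Lepski(1990)]{lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35, 1990.
\bibitem[Lepski et~al.(1999)]{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[Shen and Xia(2023)]{shen} Y.~Shen and D.~Xia. Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698, 2023.
\bibitem[Tong et~al.(2021)]{tong} T.~Tong, C.~Ma and Y.~Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

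\section{Proofs of theorems}
\subsection{Proof of Theorem~\ref{thm:main}}
We analyze one iteration from an arbitrary $\T\in\NN(R)$. Write $\Dl=\T-\T^*$ and $E=\Err+a_0\sqrt\Gamma$. Let $\Ht_k$ have entries $h_{k,\omega}([\T]_\omega)$. Let $\F$ have entries $f_\omega([\T]_\omega)$ off $\Omega^*$ and $0$ on $\Omega^*$.

\paragraph{Step 1: a single slice.}
Fix $j$ and $i$, and drop them from $\tau_{j,k}$, $\mathbf g_{j,i,k}$, $z_{j,i}$ and $\hat k_{j,i}$. Put
\[
w=(\nu/d_j^-)^{1/2},\qquad x_i=\|\be_i^\top\M_j(\Dl)\|,\qquad \mathbf v_k=\be_i^\top\M_j(\Ht_k-\F)\Q_j,\qquad \mathbf n_k=\be_i^\top\M_j(\bXi_k)\Q_j.
\]
Then $\tau_k=8\eps^2a_k/w$, and $\mathbf g_k-\mathbf v_k-\mathbf n_k$ does not depend on $k$. Split $\mathbf v_k=\mathbf v_k^{\rm cl}+\mathbf v_k^{\rm out}$ into the contributions of the entries off and on $\Omega^*$. The rows of $\Q_j$ have norm at most $w$. Assumption~\ref{as:bias} and condition (c) therefore give
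\[
\|\mathbf v_k^{\rm cl}\|\le wx_i^2/a_k,\qquad \|\mathbf v_k^{\rm out}\|\le\alpha d_j^-a_kw=\alpha\nu a_k/w\le\tau_k/8.
\]
Let $k^\circ$ be the least $k\ge0$ with $a_k\ge wx_i/\eps$. Since $x_i\le R\le\lam-R\le\fro{\T_{\rm init}}$, we have $k^\circ\le K$. Then
\begin{equation}\label{eq:good}
\|\mathbf v_k^{\rm cl}\|\le\eps x_i\le\tau_k/8\quad\text{and}\quad\|\mathbf v_k\|\le\tau_k/4\qquad\text{for all }k\ge k^\circ.
\end{equation}
If $k^\circ\ge1$, its minimality gives $\tau_{k^\circ}\le16\eps x_i$. There are three cases.

\emph{Case 1: $\hat k>k^\circ$.} By \eqref{eq:good}, $\|\mathbf v_{\hat k}-\mathbf v_{\hat k-1}\|\le\tau_{\hat k}/2$. The rule \eqref{eq:rule} then forces $\|\mathbf n_{\hat k}-\mathbf n_{\hat k-1}\|>\tau_{\hat k}/2$. Hence $\tau_{\hat k}\le4z$ and $\|\mathbf v_{\hat k}\|\le z$.

\emph{Case 2: $\hat k\le k^\circ$ and $k^\circ\ge1$.} By \eqref{eq:rule}, $\|\mathbf g_{\hat k}-\mathbf g_{k^\circ}\|\le\sum_{k\le k^\circ}\tau_k\le2\tau_{k^\circ}$. Also $\|\mathbf n_{\hat k}-\mathbf n_{k^\circ}\|\le\tau_{k^\circ}/4+z$. Thus
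\[
\|\mathbf v_{\hat k}\|\le\tfrac52\tau_{k^\circ}+z\le40\eps x_i+z,\qquad \tau_{\hat k}\le16\eps x_i.
\]

\emph{Case 3: $\hat k=k^\circ=0$.} Here $\|\mathbf v_0^{\rm cl}\|\le\eps x_i$, and the slice does not contribute to $\pen_j$. We bound the vectors $\mathbf v_0^{\rm out}$ of all such slices together. They are the rows of $\M_j(\Ot)\Q_j$ for a tensor $\Ot$ supported on $\Omega^*$ with $\|\Ot\|_\infty\le a_0$. By Lemma~\ref{lem:sparse}, this matrix has Frobenius norm at most $3^{m-2}a_0\sqrt\Gamma$.

\paragraph{Step 2: the search direction.}
Let $\hat\bk=(\hat k_{j,i})_i$, and write $\G_j=\Ht^{j,\hat\bk}+\bXi^{j,\hat\bk}$. Since $\sum_ix_i^2=\fro\Dl^2$, Step 1 yields
\[
\fro{\M_j(\Ht^{j,\hat\bk}-\F)\Q_j}\le40\eps\fro\Dl+\|\mathbf z_j\|+3^{m-2}a_0\sqrt\Gamma,\qquad
\pen_j(\hat\bk)\le16\eps\fro\Dl+4\|\mathbf z_j\|.
\]
For every tensor $\E$ we have $\fro{\Pi_j\E}\le\min\{\fro{\M_j(\E)\Q_j},\|\E\|_{\br}\}$. The same bound, with $j=1$ on the right, holds for $\Pi_0$. By Assumption~\ref{as:noise}, each of $\fro{\Pi_j(\G_j-\F)}$ and $\fro{\Pi_0(\G_1-\F)}$ is therefore at most
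\[
62\eps\fro\Dl+6\,\Err+3^{m-2}a_0\sqrt\Gamma.
\]
The part of $\Dl-\F$ off $\Omega^*$ has norm at most $(1-\delta)\fro\Dl$. Its part on $\Omega^*$ is the restriction $\Dl_{\Omega^*}$. By Cauchy--Schwarz,
\[
\|\be_i^\top\M_j(\Dl_{\Omega^*})\Q_j\|\le w(\alpha d_j^-)^{1/2}x_i\le\eps x_i,
\]
so $\fro{\Pi\Dl_{\Omega^*}}\le\sqrt{m+1}\,\eps\fro\Dl$. Altogether, the search direction $\X$ satisfies
\begin{equation}\label{eq:dir}
\fro{\Pi\Dl-\X}\le(1-\delta)\fro\Dl+C_1(\eps\fro\Dl+E)\le(1-3\delta/4)\fro\Dl+C_1E,
\end{equation}
where $C_1\ge1$ depends only on $m$, and we have chosen $c_0=1/(4C_1)$.

\paragraph{Step 3: retraction and induction.}
For small $c_1$, conditions (a), (b) and \eqref{eq:dir} give $\fro\X\le2\fro\Dl+C_1E\le3R\le\lam/2$. By Lemma~\ref{lem:geo}(a) and (b),
\begin{align*}
\fro{\HO(\T-\X)-\T^*}&\le\fro{\Pi\Dl-\X}+C(\fro\Dl^2+\fro\X^2)/\lam\\
&\le(1-3\delta/4)\fro\Dl+C_1E+Cc_1\delta(\fro\Dl+E)\\
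&\le(1-\delta/2)\fro\Dl+(C_1+1)E\ \le\ R,
\end{align*}
again for small $c_1$. By Lemma~\ref{lem:trim}, trimming does not increase this distance and returns a tensor in $\NN(R)$. The same lemma applies to $\T_{\rm init}$. Induction and summation of the geometric series complete the proof.\qed

\subsection{Proof of Corollary~\ref{cor:loss}}
Take $\xi_{k,\omega}\equiv\mathfrak l_\omega'(\theta^*_\omega)/b_u$ and $f_\omega=\mathfrak l_\omega'/b_u-\xi_{0,\omega}$. The noise part depends on neither $k$ nor $\theta$. So $\mathbf z_j=\mathbf0$, and Assumption~\ref{as:noise} holds with $\Err=\Err_{2\br}/b_u$.

Since $|\xi_{k,\omega}|\le a_k/4$, we have $|h_{k,\omega}|\le3a_k/4$. Off $\Omega^*$, the value $f_\omega(\theta)$ lies between $\delta x$ and $x$, and
\[
|h_{k,\omega}-f_\omega|=\big(|\mathfrak l'_\omega|/b_u-a_k/2\big)_+\le\big(|f_\omega|-a_k/4\big)_+\le f_\omega^2/a_k\le x^2/a_k.
\]
Thus Assumption~\ref{as:bias} holds, and Theorem~\ref{thm:main} applies.\qed

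\subsection{Proof of Lemma~\ref{lem:random}}
For integers $q\ge0$, put $R_q=2^qb$ and $\eta_q=\eps R_q/(32L)$. By Lemma~\ref{lem:net}, the set $\{\T\in\NN(R):\fro{\T-\T^*}\le R_q\}$ contains an $\eta_q$-net with at most $\exp\{CD\log(eL/\eps)\}$ points.

Fix $q$, a net point $\T'$, a mode $j$, and integer vectors $\mathbf0\le\bk'\le\bk$. Put $\mathcal I=\{i:k_i\ge1\}$. Apply Lemma~\ref{lem:net} to $\bXi^{j,\bk}(\T')$ and to $\bXi^{j,\bk}(\T')-\bXi^{j,\bk'}(\T')$, with
\[
u=C'D\log(eL/\eps)+q+2\textstyle\sum_ik_i.
\]
The entries of both tensors are independent and $2b$-sub-Gaussian. Since $\sum_{k\ge0}(k+1)e^{-2k}<2$ and $d_j\le D$, the failure probabilities over all these choices sum to at most $e^{-D}$ when $C'$ is large.

By \eqref{eq:a0}, $\tau_{j,k}^2/64\ge C4^kb^2r^-\ge Cb^2(r^-+2k)$, where $C$ is the constant in \eqref{eq:a0}. Take it large enough to absorb the terms $|\mathcal I|r^-$ and $\sum_ik_i$ in Lemma~\ref{lem:net}. On the good event, both
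\[
\|\bXi^{j,\bk}(\T')\|_{\br}\qquad\text{and}\qquad
\sup_{\Q}\big\|\big[\M_j\big(\bXi^{j,\bk}(\T')-\bXi^{j,\bk'}(\T')\big)\Q\big]_{\mathcal I,:}\big\|_{\rm F}
\]
are then at most $B_q+\pen_j(\bk)/8$, where $B_q=Cb\{D\log(eL/\eps)+q\}^{1/2}$. The supremum is the one in Lemma~\ref{lem:net}.

Now let $\T\in\NN(R)$ and $\Dl=\T-\T^*$. Take the least $q$ with $\fro\Dl\le R_q$, and a net point within $\eta_q$ of $\T$. Each $\xi_{k,\omega}$ is $2L$-Lipschitz, so
\[
\|\bXi^{j,\bk}(\T)\|_{\br}\le B_q+\pen_j(\bk)/8+2L\eta_q.
\]
To bound $\mathbf z_j$, let $(k_i,k_i')$ attain the maximum defining $z_{j,i}$ when $z_{j,i}>0$, and let it be $(0,0)$ otherwise. For $i\in\mathcal I$, the corresponding row at $\T$ has norm $z_{j,i}+\tau_{j,k_i}/4$. Hence
\[
\tfrac12\|\mathbf z_j\|+\tfrac18\pen_j(\bk)\le\big(\|\mathbf z_j\|^2+\tfrac1{16}\pen_j(\bk)^2\big)^{1/2}\le B_q+\tfrac18\pen_j(\bk)+4L\eta_q.
\]
Both quantities in Assumption~\ref{as:noise} are thus at most $2B_q+\eps R_q/4$.

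It remains to remove $q$. We have $R_q\le b+2\fro\Dl$. If $q\le C''\log(e/\eps)$, then $B_q$ has the order of the stated $\Err$. Otherwise, for large $C''$, we have $2Cb\sqrt q\le\eps2^{q-2}b\le\eps\fro\Dl/2$. In both cases $2B_q+\eps R_q/4\le\Err+\eps\fro\Dl$.\qed

\subsection{Proof of Theorem~\ref{thm:add}}
Use the scores \eqref{eq:fourier}. Since $|\sin v-v|\le v^2/2$ and $1/a_k\le t_k\le2/a_k$, Assumption~\ref{as:bias} holds with $f_\omega(\theta)=\theta-[\T^*]_\omega$ and $\delta=1$. The $k$-th score is bounded by $a_k/|\varphi(t_k)|$, and is $1/|\varphi(t_k)|$-Lipschitz in both $\theta$ and $Z_\omega$. In Lemma~\ref{lem:random} we may therefore take any
\[
L\ge\sup_k\frac1{|\varphi(t_k)|},\qquad b\ge C\sup_k\frac{\min\{a_k,\sigma\}}{|\varphi(t_k)|}.
\]
As $D\ge\max_jd_j=d^*/n$, we also have $N\le\alpha^2\nu n\le n$.

(i) Take $t_k=1/a_k$ and $a_0^2=10\sigma^2/\log(e+N)$. Then $L=(e+N)^{1/20}$ and $b=C\sigma L$ are admissible. Condition \eqref{eq:a0} becomes $n\ge C(e+N)^{1/10}\log(e+N)\,\nu r^-$, which follows from $N\le n$ and $\nu r^-\le cn^{4/5}$. Moreover,
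\[
\Err^2+a_0^2\Gamma\le C\sigma^2D\Big\{(e+N)^{1/10}\log(e+N)+\frac N{\log(e+N)}\Big\}\le C\rho^2.
\]

(ii) Take $a_0=\sigma(1+N)^{-1/(2s)}$, and let $t_k$ maximize $|\varphi|$ on $[1/a_k,2/a_k]$. Then $L=\sqrt{1+N}/c_\varphi$ is admissible. Since $s\ge1$, so is $b=Ca_0L$. Condition \eqref{eq:a0} becomes $n\ge C(1+N)\nu r^-$, which follows from $N\le\alpha^2\nu n$ and the hypotheses. Finally,
\[
\Err^2+a_0^2\Gamma\le Ca_0^2(1+N)D\log(e+N)=C\rho^2.
\]
In both cases Theorem~\ref{thm:main} gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:init}}
Let $\E=\clip(\A,B)-\T^*$ and $t=\sigma\sqrt{\log(e/\alpha)}$. Off $\Omega^*$,
\[
|\EE[\E]_\omega|\le\EE(|Z_\omega|-t)_+\le\int_t^\infty2e^{-v^2/(2\sigma^2)}dv\le3\sigma\sqrt\alpha.
\]
On $\Omega^*$ we have $|[\E]_\omega|\le2B$. So $\fro{\EE\E}\le5B\sqrt{\alpha d^*}$.

The entries of $\E-\EE\E$ are independent and $C\sigma$-sub-Gaussian. With probability at least $1-2e^{-u}$, its $j$-th unfolding therefore has operator norm at most $C\sigma(d_j+d_j^-+u)^{1/2}$ \citep[Theorem 4.4.5]{vershynin}. Take $u=\max_jd_j$.

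Let $\P_j$ be the projections used by $\HO$. Weyl's inequality gives $\|\P_j^\perp\M_j(\T^*)\|\le2\|\M_j(\E)\|$. The error is at most
\[
\fro{\P_1\M_1(\E)}+\sum_j\fro{\P_j^\perp\M_j(\T^*)}\le(2m+1)\sqrt{\bar r}\max_j\|\M_j(\E)\|,
\]
which proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:ber}}
The negative log-likelihood has $\mathfrak l'_\omega(\theta)=p(\theta)-[\A]_\omega$. On $[-\zeta,\zeta]$, its slope lies between $b_l=p'(\zeta)$ and $b_u=1/4$. The gradient at $\T^*+\S^*$ has independent centered entries bounded by $1$. So we may take $\Err_\infty=1$, and Lemma~\ref{lem:net} gives $\Err_{2\br}\le C\sqrt D$ with probability at least $1-e^{-D}$. Apply Corollary~\ref{cor:loss}.\qed

\subsection{Proof of Theorem~\ref{thm:poi}}
Constants here depend on $\zeta$. Let $\theta\in[-\zeta,\zeta]$, $y=e^{\theta/2}$ and $w\ge w_*:=e^{-\zeta/2}$. Denote the denominator in \eqref{eq:poi}, with upper limit $w$, by $Z_w(\theta)$. The function $v\mapsto v^{-2}\int_0^vt\sin^2t\,dt$ is continuous and positive on $[e^{-\zeta},\infty)$, and tends to $1/4$. Thus $Z_w\asymp w^2$. Differentiation gives $|Z_w'|\le Cw^3$.

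\paragraph{Step 1: the systematic part.}
We have $\EE\cos(tW_\omega)=e^{-t^2/(4I)}\cos(te^{\theta^*_\omega/2})$. Hence $h_{k,\omega}(\theta)=\beta H_{w_k}(\theta,\theta^*_\omega)$, where
\[
H_w(\theta,u)=\frac1{Z_w(\theta)}\int_0^w\{\cos(te^{u/2})-\cos(ty)\}\sin(ty)\,dt.
\]
For every real $u$ we have $|H_w|\le C/w$, and
\[
-\partial_uH_w=\frac{e^{u/2}}{2Z_w}\int_0^wt\sin(te^{u/2})\sin(ty)\,dt.
\]
At $u=\theta$, we get $H_w=0$ and $-\partial_uH_w=1$. For $|u|\le\zeta$ we have $|\partial_u^2H_w|\le Cw$, and therefore
\[
|H_w(\theta,u)-(\theta-u)|\le Cw(\theta-u)^2.
\]
When $w=w_*$ and $|u|\le\zeta$, both sines have arguments in $[0,1]$, so $c\le-\partial_uH_{w_*}\le C$.

Put $f_\omega(\theta)=\beta H_{w_*}(\theta,[\T^*]_\omega)$. For small $\beta$, it lies between $c\beta x$ and $x$. Off $\Omega^*$, either $w_k=w_*$ and $h_{k,\omega}=f_\omega$, or $w_k=1/a_k$ and $|h_{k,\omega}-f_\omega|\le C\beta x^2/a_k$. On $\Omega^*$, $|h_{k,\omega}|\le C\beta/w_k\le C\beta a_k$. So Assumption~\ref{as:bias} holds for a small constant $\beta$, with $\delta=c\beta$.

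\paragraph{Step 2: the noise part.}
Take $a_0^2=5/(I\log(e+N))$. Then $e^{w_k^2/(4I)}\le\Lambda:=2(e+N)^{1/20}$ for every $k$. The numerator in \eqref{eq:poi} is at most $2\Lambda w_k$ in absolute value, and its derivatives in $\theta$ and in $W_\omega$ are at most $C\Lambda w_k^2$. Together with the bounds on $Z_w$, this shows that the score is $C\Lambda$-Lipschitz in each variable.

The score is even in $W_\omega$. For fixed $\theta$, it therefore has the law of a $C\Lambda I^{-1/2}$-Lipschitz function of a standard normal variable. Thus $L=C\Lambda$ and $b=C\Lambda I^{-1/2}$ are admissible in Lemma~\ref{lem:random}. Up to constants, these are the values in the proof of Theorem~\ref{thm:add}(i) with $\sigma^2=1/I$. The same computation finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $V=\sigma^2,\ 1,\ 1/I$ in the Gaussian, Bernoulli and Poisson models, respectively.

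\paragraph{Step 1: three hypercubes.}
Consider tensors $\T_{\mathbf v}=\T^\circ+\eta\sum_{a=1}^Mv_a\one_{B_a}$ for $\mathbf v\in\{0,1\}^M$. The cells $B_a$ are disjoint and have a common size $n'$, and we require $Mn'\eta^2\le R^2$. We use three families of cells:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\{i\}\times A_h^{m-1}$ for $i\in[d]$ and $h\in[r]$, so that $M=dr$;
\item $A_{h_1}\times\cdots\times A_{h_m}$ for $h_1,\dots,h_m\in[r]$, so that $M=r^m$;
\item $\{i\}\times A_h^{m-1}$ for $h\in[r]$ and $i\in A_h$, so that $M=rs$.
\end{enumerate}
Each $\T_{\mathbf v}$ lies in $\MM_{\br}$. It has ranks exactly $\br$ because $R<\lambda^\circ$.

We check incoherence. Except in mode $1$ of (i) and (iii), the column spaces are spanned by the $\one_{A_h}$, so the squared row norms of the factors are at most $1/s$. In the remaining case, the column space is that of $\theta_0[\one_{A_1},\dots,\one_{A_r}]+\eta\mathbf B$ for a binary matrix $\mathbf B$. The constraint $Mn'\eta^2\le\theta_0^2s^m/100$ gives $\|\eta\mathbf B\|\le\theta_0\sqrt s/10$, and bounds the norm of each row of $\eta\mathbf B$ by $\theta_0/10$. The squared row norms of an orthonormal basis are then at most $1.1^2/(0.9^2s)\le2/s\le\mu r/d$.

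\paragraph{Step 2: Assouad's argument.}
Suppose that the laws of the data at neighboring vertices have Kullback--Leibler divergence at most $1/2$, in one of the two directions. By Pinsker's inequality, their total variation distance is at most $1/2$. Let $\mathbf v$ be uniform, and let $\T_{\hat{\mathbf v}}$ be the vertex nearest to $\widehat\T$. Each coordinate of $\hat{\mathbf v}$ is wrong with probability at least $1/4$. So at least $M/8$ coordinates are wrong with probability at least $1/7$, which gives
\begin{equation}\label{eq:assouad}
\PP\big(\fro{\widehat\T-\T_{\mathbf v}}^2\ge Mn'\eta^2/32\big)\ge1/7.
\end{equation}
For (i) and (ii), take $\S^*=\mathbf0$ and $\eta^2=\min\{cV/n',R^2/(Mn')\}$. The divergence between neighbors is at most $Cn'\eta^2/V\le1/2$. This proves the lower bound $c\min\{R^2,VD\}$, which suffices when $\Gamma\le D$.

\paragraph{Step 3: the outlier term.}
Assume $\Gamma>D$ and use (iii), where $n'=s^{m-1}$. Put
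\[
\gamma_0=\alpha d^{m-1}/(2n')\le1/4,\qquad q=\lceil\ell\rceil+2\le4\ell.
\]
For $0<\gamma\le\gamma_0$, take $\eta,\pi_0,\pi_1$ from Lemma~\ref{lem:mix}. Given $\mathbf v$, draw $\S^*$ as follows, before the data are generated. Independently for each $\omega\in B_a$, with probability $\gamma$ choose $[\S^*]_\omega$ so that $\theta^*_\omega\sim\pi_{v_a}$. All other entries of $\S^*$ are zero.

Since $n'\gamma_0^2\le\mu\Gamma/(8d)$, the divergence between the marginal laws of the data at neighboring vertices is at most $12n'\gamma_0^2e^{-q}\le1/2$. Also
\[
Mn'\gamma_0^2=\frac{\alpha^2rd^{2m-2}}{4s^{m-2}}\ge\frac{\Gamma}{4\cdot3^{m-2}}.
\]
At $\gamma=\gamma_0$, the separation $Mn'\eta^2$ is thus at least $cV\Gamma/\ell$ in the Gaussian and Poisson models, and at least $c\Gamma$ in the Bernoulli model. If it exceeds $R^2$, decrease $\gamma$ until it equals $R^2$. Then \eqref{eq:assouad} applies.

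It remains to check sparsity. Every slice meets $\bigcup_aB_a=\bigcup_hA_h^m$ in at most $n'$ entries, so its expected number of corrupted entries is at most $\alpha d^{m-1}/2$. Moreover,
\[
(\alpha d^{m-1})^2=(\Gamma/r)\big(d/(\mu r)\big)^{m-2}\ge d.
\]
Chernoff's bound gives $\PP(\S^*\notin\SS_\alpha)\le md\,e^{-\sqrt d/6}\le1/25$ for $d\ge C$. Since $1/7-1/25>1/10$, some fixed pair in $\Theta(R)$ satisfies the event in \eqref{eq:assouad} with probability at least $1/10$. Taking the largest of the three lower bounds completes the proof.\qed

\section{Technical Lemmas}
\begin{lemma}[Trimming]\label{lem:trim}
If $\W\in\MM_{\br}$ and $\fro{\W-\T^*}\le\lam/4$, then $\Trim(\W)$ has ranks exactly $\br$, is $9\mu$-incoherent, and satisfies $\fro{\Trim(\W)-\T^*}\le\fro{\W-\T^*}$.
\end{lemma}
\begin{proof}
Consider the operation in mode $j$. Write $\mathbf W=\M_j(\W)=\U\bm\Sigma\V^\top$ and $\mathbf T=\M_j(\T^*)$. By Weyl's inequality, $\mathbf W$ has rank $r_j$ and $\|\bm\Sigma^{-1}\|\le4/(3\lam)$. The matrix $\mathbf T\V\bm\Sigma^{-1}=\U-(\mathbf W-\mathbf T)\V\bm\Sigma^{-1}$ has norm at most $4/3$. Its columns lie in the column space of $\mathbf T$, so its rows have norm at most $\frac43(\mu r_j/d_j)^{1/2}$. Hence the rows of $\mathbf T\V\V^\top$ lie in the convex set \eqref{eq:ell}.

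Let $\mathbf W'=\U'\bm\Sigma\V^\top$ be the result of the projection. Both $\fro{\mathbf W'-\mathbf T\V\V^\top}$ and $\fro{\mathbf W'-\mathbf W}$ are at most $\fro{\mathbf W-\mathbf T\V\V^\top}$. By Pythagoras, the first bound shows that the distance to $\mathbf T$ does not increase. The second gives $\|\U'-\U\|\le1/3$, so $\U'$ has least singular value at least $2/3$. An orthonormal basis of its range therefore has rows of norm at most $3(\mu r_j/d_j)^{1/2}$.

The new tensor is $\W\times_j\U'\U^\top$, so its other column spaces are contained in the old ones. They are equal to the old ones, because the new tensor is within $\lam/4$ of $\T^*$ and so has ranks $\br$. Later operations thus preserve the incoherence already obtained.
\end{proof}

Part (a) of the next lemma is a version of \citet[Lemma 5.2]{cmwx}.

\begin{lemma}[Local geometry]\label{lem:geo}
Let $R\le\lam/2$, $\T\in\NN(R)$ and $\Dl=\T-\T^*$.
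\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\fro{\Dl-\Pi\Dl}\le2^m\fro\Dl^2/\lam$.
\item If $\X=\Pi\X$ and $\fro\X\le\lam/2$, then $\fro{\HO(\T+\X)-\T-\X}\le C\fro\X^2/\lam$.
\item $\|\Dl\|_\infty\le(m+1)(\nu/n)^{1/2}\fro\Dl$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\U_j^*$ be the factors of $\T^*$. Since $\P_j^\perp\M_j(\T)=\mathbf0$, we have $\fro{\P_j^\perp\M_j(\T^*)}\le\fro\Dl$, and hence $\|\P_j^\perp\U_j^*\|\le\fro\Dl/\lam$.

(a) As $\Pi\T=\T$, it suffices to bound $\T^*-\Pi\T^*$. Expand $\T^*$ into $2^m$ terms by inserting $\P_j+\P_j^\perp$ in each mode. The term with no $\P_j^\perp$ is $\Pi_0\T^*$. A term containing $\P_j^\perp$ and $\P_k^\perp$, with $j\ne k$, has norm at most $\|\P_j^\perp\U_j^*\|\fro{\P_k^\perp\M_k(\T^*)}\le\fro\Dl^2/\lam$. The term containing only $\P_j^\perp$ differs from $\Pi_j\T^*$ by
\[
\fro{\P_j^\perp\M_j(\T^*)(\Q_j\Q_j^\top-\V_j\V_j^\top)}\le\|\P_j^\perp\U_j^*\|\,\fro{\M_j(\T^*)(\mathbf I-\V_j\V_j^\top)}\le\fro\Dl^2/\lam.
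\]

(b) Write $\Pi_0\X=\dot\C\times_1\U_1\cdots\times_m\U_m$ and $\Pi_j\X=\C\times_j\dot\U_j\times_{k\ne j}\U_k$. Then $\fro{\dot\C}$ and $\fro{\C\times_j\dot\U_j}$ are at most $\fro\X$. The unfoldings of $\C$ have least singular value at least $\lam/2$, so $\|\dot\U_j\|\le2\fro\X/\lam\le1$.

The tensor $(\C+\dot\C)\times_1(\U_1+\dot\U_1)\cdots\times_m(\U_m+\dot\U_m)$ lies in $\MM_{\br}$. It differs from $\T+\X$ by fewer than $2^{m+1}$ terms. Each has at least two dotted factors, and so has norm at most $2\fro\X^2/\lam$. Finally, $\fro{\W-\HO(\W)}^2$ is at most the sum over the modes of the squared singular values discarded. By the Eckart--Young theorem, this is at most $m\operatorname{dist}(\W,\MM_{\br})^2$.

(c) We have
\[
\Dl=\Pi_0\Dl-\sum_{j=1}^m\T^*\times_1\P_1\cdots\times_{j-1}\P_{j-1}\times_j\P_j^\perp.
\]
Each of the $m+1$ terms has norm at most $\fro\Dl$. In all modes but at most one, its column spaces are contained in $9\mu$-incoherent spaces. By Cauchy--Schwarz, its entries are at most $(\nu/n)^{1/2}\fro\Dl$.
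\end{proof}

\begin{lemma}[Projection of a sparse tensor]\label{lem:sparse}
If $\T\in\NN(R)$ and $\Ot\in\SS_\alpha$, then $\fro{\M_j(\Ot)\Q_j}\le3^{m-2}\sqrt\Gamma\,\|\Ot\|_\infty$ for every $j$.
\end{lemma}
\begin{proof}
Fix $k\ne j$, and let $u_i$ be the row norms of $\U_k$. Let $\mathbf B$ be a matrix with $\fro{\mathbf B}=1$ and row norms $x_i$. With $\Omega$ the support of $\Ot$,
\[
|\langle\M_j(\Ot)\Q_j,\mathbf B\rangle|\le\|\Ot\|_\infty\prod_{h\ne j,k}\Big(\frac{9\mu r_h}{d_h}\Big)^{1/2}\sum_{\omega\in\Omega}x_{\omega_j}u_{\omega_k}.
\]
By Cauchy--Schwarz and sparsity in modes $j$ and $k$, the last sum is at most $(\alpha d_j^-)^{1/2}(\alpha d_k^-r_k)^{1/2}$. Since $d_j^-d_k^-/\prod_{h\ne j,k}d_h=d^*$, the square of the right side is at most $\|\Ot\|_\infty^2\,\alpha^2(9\mu)^{m-2}r^-d^*$.
\end{proof}

\begin{lemma}[Nets]\label{lem:net}
For $0<\eta\le1$, every subset of $\{\X\in\MM_{2\br}:\fro\X\le1\}$ contains an $\eta$-net of size at most $(C/\eta)^{CD}$. Let $\E$ have independent $b$-sub-Gaussian entries, let $\mathcal I\subset[d_j]$, and let $u\ge0$. With probability at least $1-2e^{-u}$,
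\[
\|\E\|_{2\br}^2\le Cb^2(D+u),\qquad \sup_{\Q}\fro{[\M_j(\E)\Q]_{\mathcal I,:}}^2\le Cb^2(D+|\mathcal I|r^-+u).
\]
The supremum is over $\Q=\bigotimes_{k\ne j}\U_k$ with $\U_k\in\RR^{d_k\times r_k}$ and $\|\U_k\|\le1$.
\end{lemma}
\begin{proof}
The unit ball of a $p$-dimensional normed space has an $\eta$-net of size at most $(3/\eta)^p$. Cover the core in Frobenius norm and the factors in operator norm, each at radius $\eta/(2m+2)$. This covers the given subset by $(C/\eta)^{CD}$ balls of radius $\eta/2$. Choosing one point of the subset in each ball that meets it gives the net.

Each of the two norms is bounded by the supremum of a multilinear form over a product of at most $m+1$ unit balls. The total dimensions are at most $CD$ and $D+|\mathcal I|r^-$, respectively. At each point the form is $b$-sub-Gaussian. Its supremum is at most twice its maximum over a product of $1/(2m+2)$-nets. A union bound finishes the proof.
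\end{proof}

The last lemma uses moment matching by duality, a technique we take from \citet{lns}. For a scalar Gaussian mean, the resulting separation is the one found by \citet{kotekal}.

\begin{lemma}[Close mixtures]\label{lem:mix}
In the setting of Theorem~\ref{thm:lower}, let $P_\theta$ be the law of one observation with parameter $\theta$. Let $0<\gamma\le1/4$, and let $q\ge1$ be an integer, with $q\le4I$ in the Poisson model. There are $\eta>0$, continuous in $\gamma$, and probability measures $\pi_0,\pi_1$ such that the laws
\[
F_v=(1-\gamma)P_{\theta_0+v\eta}+\gamma\int P_u\,d\pi_v(u),\qquad v=0,1,
\]
satisfy ${\rm KL}(F_1\|F_0)\le12\gamma^2e^{-q}$. Moreover, $\eta\asymp\gamma\sqrt{V/q}$ in the Gaussian and Poisson models, and $\eta\asymp\gamma$ in the Bernoulli model.
\end{lemma}
\begin{proof}
In the Bernoulli model, let $\pi_0$ and $\pi_1$ be point masses at $\theta_0$ and $\theta_0-1$. Choose $\eta$ to solve
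\[
(1-\gamma)p(\theta_0+\eta)+\gamma p(\theta_0-1)=p(\theta_0).
\]
Since $\log p'$ is $1$-Lipschitz and $\gamma/(1-\gamma)<1/e$, there is a unique solution. It lies in $(0,1]$ and satisfies $\eta\asymp\gamma$. Then $F_0=F_1$.

In the other two models, let $V_0$ be the variance of $P_{\theta_0}$, that is, $\sigma^2$ or $Ie^{\theta_0}$. Let $p_x$ be the density in the family whose mean exceeds that of $P_{\theta_0}$ by $x$. Direct calculation gives, in both families,
\begin{equation}\label{eq:kernel}
\int p_xp_{x'}/p_0=\exp(xx'/V_0).
\end{equation}
Put $B=\sqrt{qV_0}/e$ and $x_0=\gamma B/q$. In the Poisson case $B\le2V_0/e$, so every $x\in[-B,B]$ gives a positive mean.

Bernstein's inequality states that a polynomial $g$ of degree at most $q$ satisfies $|g'(x)|\le q(B^2-x^2)^{-1/2}\sup_{[-B,B]}|g|$ for $|x|<B$. On these polynomials, the functional $g\mapsto(1-\gamma)(g(x_0)-g(0))$ therefore has norm at most $2\gamma$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\kappa=\kappa_+-\kappa_-$ on $[-B,B]$ of total variation at most $2\gamma$. Taking $g=1$ shows that $\kappa_+$ and $\kappa_-$ have the same mass, which is at most $\gamma$.

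Add the same atom at $0$ to $\kappa_+$ and $\kappa_-$ so that both have mass $\gamma$. In the coordinate $x$, call the results $\gamma\pi_0$ and $\gamma\pi_1$, respectively. Let $\eta$ be the parameter shift that corresponds to $x_0$. It equals $x_0$ or $\log(1+x_0/V_0)$, and so has the stated order.

Now $F_1-F_0=\int p_x\,d\varsigma(x)$, where $\varsigma=(1-\gamma)(\delta_{x_0}-\delta_0)-\kappa$. The moments $m_k$ of $\varsigma$ vanish for $k\le q$, and $|m_k|\le x_0^k+2\gamma B^k\le3\gamma B^k$ for $k>q$. Using $F_0\ge\frac34p_0$, \eqref{eq:kernel} and $k!\ge(k/e)^k$, we obtain
\[
{\rm KL}(F_1\|F_0)\le\chi^2(F_1\|F_0)\le\frac43\sum_{k>q}\frac{m_k^2}{k!\,V_0^k}\le12\gamma^2\sum_{k>q}\Big(\frac q{ek}\Big)^k\le12\gamma^2e^{-q}.\qedhere
\]
\end{proof}

\end{document}
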